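\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
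\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ori}{\mathrm{ori}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\huge Black-box Attacks with Frank-Wolfe Gap Guarantees that Scale with the Effective Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box adversarial attack minimizes a nonconvex loss over a convex perturbation set using only values of the loss. For a smooth loss in dimension $d$, the Frank-Wolfe attack of Chen, Zhou, Yi and Gu reaches Frank-Wolfe gap $\eps$ with $O(d\eps^{-4})$ queries, and the best known bound is $O(d\eps^{-2})$. We improve both bounds in terms of the effective rank $k$, the largest nuclear norm of the Hessian divided by the smoothness constant. Every smooth loss has $k\le d$, the directions of high curvature may change from point to point, and $k$ need not be known. On every convex body we prove that $\widetilde O(d\eps^{-5/3}+d^{2/3}k^{1/3}\eps^{-2})$ queries suffice. The algorithm draws Gaussian samples centered at the gradient, with momentum as a control variate, and is analyzed through a free energy. On the $L_\infty$ ball, a randomized Frank-Wolfe method needs only $\widetilde O(d\eps^{-1}+\sqrt{dk}\,\eps^{-2})$ queries. On the $L_2$ ball, $O(d\eps^{-1}+k\eps^{-2})$ queries suffice. Up to logarithms, these bounds never exceed $d\eps^{-2}$, and they are polynomially smaller when $k/d$ and $\eps$ are polynomially small.
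\end{abstract}

\section{Introduction}\label{sec:intro}
A small change to the input of a neural network can alter its prediction \citep{szegedy,goodfellow}. Finding such a change is a constrained optimization problem: one minimizes an attack loss over a set of admissible inputs, usually an $L_p$ ball around the original image. A white-box adversary can differentiate the loss. A black-box adversary can only evaluate it \citep{zoo,ilyas}, and the main cost of the attack is then the number of queries.

\citet{chen} gave Frank-Wolfe attacks for both settings. Their black-box theorem bounds the Frank-Wolfe gap by $O(1/\sqrt T)$ after $T$ iterations with $O(Td)$ queries each. Gap $\eps$ therefore costs $O(d\eps^{-4})$ queries. If the gradient is computed by coordinate-wise finite differences, the cost falls to $O(d\eps^{-2})$ \citep{lacoste,huang}. To our knowledge this is the best published bound. It pays for a full gradient at each of the $\eps^{-2}$ iterations.

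For unconstrained problems, the factor $d$ can be replaced by an effective rank of the Hessian \citep{malladi,yue,dpzero}. The reason is that a crude gradient estimate errs mostly along directions in which the loss is flat. This argument breaks down under constraints. The gradient need not be small at a stationary point, and noise pushes the iterate away from the boundary, which is costly even for a linear loss.

This paper shows that a small effective rank $k$ reduces the query complexity on every convex body. Table \ref{tab:main} compares the bounds. Our contributions are as follows.
\begin{enumerate}
\item For an arbitrary convex body, we give an attack with query complexity $\widetilde O(d\eps^{-5/3}+d^{2/3}k^{1/3}\eps^{-2})$. The assumptions of \citet{chen} always allow $k=d$, so no loss covered by their theorem is excluded.
\item For the two most common attack sets, we give projection-free algorithms with sharper bounds. The term linear in $d$ becomes $d\eps^{-1}$. The coefficient of $\eps^{-2}$ becomes $\widetilde O(\sqrt{dk})$ on the $L_\infty$ ball and $O(k)$ on the $L_2$ ball.
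\item At the cost of a logarithmic factor, the algorithms run without knowledge of $k$ and return a point whose gap is certified.
\end{enumerate}
The gain over $d\eps^{-2}$ depends on the instance, and disappears when $k$ is of order $d$. We do not claim that the new bounds are optimal.

\begin{table}[t]
\centering
\caption{Function queries needed for Frank-Wolfe gap $\eps$. We set $LD^2=\Delta=1$ and omit constants and logarithms. The effective rank satisfies $1\le k\le d$.}\label{tab:main}
\medskip
\begin{tabular}{lll}
\toprule
Method & Constraint set & Queries\\
\midrule
\citet{chen} & convex & $d\eps^{-4}$\\
Frank-Wolfe with coordinate differences & convex & $d\eps^{-2}$\\
\midrule
Theorem \ref{thm:general} & convex & $d\eps^{-5/3}+d^{2/3}k^{1/3}\eps^{-2}$\\
Theorem \ref{thm:box} & $L_\infty$ ball & $d\eps^{-1}+d^{1/2}k^{1/2}\eps^{-2}$\\
Theorem \ref{thm:ball} & $L_2$ ball & $d\eps^{-1}+k\eps^{-2}$\\
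\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:methods} describes the algorithms, Section \ref{sec:theory} states their guarantees, and Section \ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\section{Related Work}\label{sec:related}
Three lines of research are close to this paper.

\medskip\noindent\textbf{Zeroth-order Frank-Wolfe Algorithms:}
\citet{lacoste} proved the $O(1/\sqrt T)$ rate for the nonconvex Frank-Wolfe gap with exact gradients. \citet{bg} and \citet{chen} obtained $O(d\eps^{-4})$ function queries, and \citet{sahu} obtained $O(d^{4/3}\eps^{-4})$ with one random direction per iteration. For sums of $n$ functions, \citet{huang} obtained $O(d\sqrt n\,\eps^{-2})$, and \citet{ye} reduced the number of queries per iteration. \citet{bk} treat nonsmooth stochastic losses under a relaxed gap, also with linear dependence on $d$. None of these bounds uses the spectrum of the Hessian. The use of a running gradient estimate as a control variate in constrained problems appears in SEGA \citep{sega}, and we adopt that idea.

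\medskip\noindent\textbf{Dimension Dependence and Curvature:}
\citet{malladi}, \citet{yue} and \citet{dpzero} replace $d$ by spectral quantities in unconstrained problems. \citet{peng} prove lower bounds under a small curvature trace, in which deterministic methods still pay a factor $d$. Our $L_\infty$ algorithm is a variant of block-coordinate Frank-Wolfe \citep{bcfw}. Standard analyses of coordinate methods on boxes \citep{bcfw,patrascu} use the worst-case curvature of each coordinate. They give a better bound than ours when one fixed matrix of trace $O(kL)$ dominates all Hessians. A pointwise bound on the nuclear norm does not provide such a matrix (Remark \ref{rem:rank}). Our $L_2$ algorithm adapts the three-point method of \citet{bergou}. It is also related to the random-subspace Frank-Wolfe method of \citet{poirion}.

\medskip\noindent\textbf{Langevin Algorithms:}
Our general algorithm is a linearized form of the proximal sampler \citep{lst,ccsw}. Rejection sampling of tilted Gaussians is a standard tool in that literature. The free energy is the classical Lyapunov function of Langevin dynamics \citep{jko}, and \citet{bcesz} use its decrease to prove stationarity for non-log-concave targets. \citet{freund} obtain trace-dependent sampling rates for convex composite potentials. \citet{kv} show that temperature $\theta$ costs at most $d\theta$ for a linear objective on a convex body. What we add is a one-step analysis that controls the Frank-Wolfe gap of a nonconvex loss, and the movement of its gradient, through the nuclear norm of the Hessian.

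\section{Methodology}\label{sec:methods}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. The standard basis is $\eb_1,\dots,\eb_d$. The Jacobian of a map $U$ is $J_U$, and $\dv U=\tr J_U$. For random vectors, $\Cov(\ub,\vb)=\EE[(\ub-\EE\ub)(\vb-\EE\vb)^\top]$, and $\Ent$ denotes differential entropy. The notation $\widetilde O$ hides logarithmic factors.

\subsection{Problem Formulation}
Let $f:\RR^d\to\RR$ be the attack loss and $\xb_\ori$ the original input. We consider
\begin{align}\label{eq:problem}
\min_{\xb\in\cX}f(\xb),
\end{align}
where $\cX\ni\xb_\ori$ is a known convex body, that is, a compact convex set with nonempty interior. The main example is $\cX=\{\xb:\|\xb-\xb_\ori\|_p\le R\}$ with $1\le p\le\infty$. A query returns the exact value of $f$ at one point. As in \citet{chen}, finite differences may query points slightly outside $\cX$.

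\subsection{Gradient Sampling vs.\ Gradient Estimation}
Suppose that we know a vector $\mb$ close to $\nabla f(\xb)$. Recovering $\nabla f(\xb)$ by finite differences still takes $d$ queries. Drawing one sample from $N(\nabla f(\xb),\sigma^2\Ib)$ can be much cheaper. We show that about $1+\|\nabla f(\xb)-\mb\|^2/\sigma^2$ queries suffice, up to a logarithmic factor.

Such a sample has error $\sigma\sqrt d$, which is too large for the usual Frank-Wolfe analysis. Its advantage is that the error has a known distribution. We follow each gradient step with a randomized projection onto $\cX$ whose variance matches that of the error. The effect of the boundary is then recorded in the entropy of the iterate. Entropy on $\cX$ is bounded above, so this cost is paid once over the whole run.

\subsection{Black-box Attacks on General Convex Sets}
For a variance $h>0$ and $\yb\in\RR^d$, let $Q_\yb$ be the distribution $N(\yb,h\Ib)$ conditioned on $\cX$. Algorithm \ref{alg:general} uses a draw from $Q_\yb$ as its randomized projection. It keeps the momentum average of \citet{chen}, but uses it only to make the next gradient sample cheaper.

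\begin{algorithm}[ht]
\caption{Black-box Attack on a Convex Body}\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{input:} iterations $T$, temperature $\theta$, momentum $\beta$, scale $\alpha\in(0,1]$, integer $\Lambda\ge1$
\STATE $\eta=1/(8L)$, $h=\eta\theta$, $\sigma^2=\theta/\eta$
\STATE draw $\xb_0$ uniformly from $(1-\alpha)\xb_\ori+\alpha\cX$
\STATE compute $\mb_0$ with $\|\mb_0-\nabla f(\xb_0)\|\le\sigma$ by coordinate differences \quad // $d+1$ queries
\FOR{$t=0,\dots,T-1$}
\STATE $\qb_t={\rm GRAD\_SAMPLE}(\xb_t,\mb_t,\sigma,\Lambda)$
\STATE $\yb_t=\xb_t-\eta\qb_t$, and draw $\xb_{t+1}\sim Q_{\yb_t}$
\STATE $\mb_{t+1}=\beta\mb_t+(1-\beta)\qb_t$
\ENDFOR
\STATE \textbf{output:} $\hat\xb$ chosen uniformly from $\xb_0,\dots,\xb_{T-1}$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:sample} produces the gradient sample. It writes the target Gaussian as a sum of $J$ Gaussians with small means and draws each by rejection. It accesses $f$ only through
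\begin{align}\label{eq:probe}
\ell(\ub)=\frac1\sigma\bigg(\frac{f(\xb+\delta_\ub\ub)-f(\xb)}{\delta_\ub}-\la\mb,\ub\ra\bigg),
\qquad \delta_\ub=\frac{\sigma e^{-\Lambda}}{L\|\ub\|^2},
\end{align}
where $L$ is the smoothness constant of $f$.

\begin{algorithm}[ht]
\caption{${\rm GRAD\_SAMPLE}(\xb,\mb,\sigma,\Lambda)$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE draw $\ub_1,\dots,\ub_\Lambda\sim N(\zero,\Ib)$ and set $J=\lceil400\sum_{i=1}^\Lambda(1+\ell(\ub_i)^2)\rceil$
\IF{$J>d$}
\STATE draw $\wb\sim N\big((\ell(\eb_1),\dots,\ell(\eb_d)),\Ib\big)$
\ELSE
\FOR{$j=1,\dots,J$}
\STATE draw $\wb_j\sim N(\zero,\Ib)$ and accept it with probability $\min\{1,e^{\ell(\wb_j)/\sqrt J-1}\}$; repeat until accepted
\ENDFOR
\STATE $\wb=(\wb_1+\dots+\wb_J)/\sqrt J$
\ENDIF
\STATE \textbf{return} $\mb+\sigma\wb$
\end{algorithmic}
\end{algorithm}

Drawing from $Q_\yb$ uses no queries to $f$. It is a log-concave sampling problem \citep{lv}, and in general it takes more computation than a linear minimization. The next two algorithms avoid this step and use $O(d)$ arithmetic operations per iteration.

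\subsection{Black-box Attacks on $L_\infty$ and $L_2$ Balls}
For $L_\infty$ attacks, let $\cX=\prod_{i=1}^d I_i$, where each interval $I_i$ has length at most $2R$. This includes an $L_\infty$ ball intersected with the range of valid pixels. Algorithm \ref{alg:box} takes a Frank-Wolfe step on $b$ coordinates on average. Each selected coordinate receives its own random step length. This makes the update a Lipschitz function of a Gaussian vector, which the analysis needs.

\begin{algorithm}[ht]
\caption{Frank-Wolfe Black-box Attack on the $L_\infty$ Ball}\label{alg:box}
\begin{algorithmic}[1]
\STATE \textbf{input:} iterations $T$, mean block size $b\le d$, step size $\gamma\in(0,1]$, probe length $\delta$
\STATE $\xb_0=\xb_\ori$
\FOR{$t=0,\dots,T-1$}
\STATE set $\xb_{t+1}=\xb_t$ and select each coordinate independently with probability $b/d$
\FOR{each selected coordinate $i$}
\STATE $q_i=(f(\xb_t+\delta\eb_i)-f(\xb_t))/\delta$, \ $v_i=\argmin_{v\in I_i}q_iv$ \quad // ties: left endpoint
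\STATE draw $\psi_i$ uniformly from $[0,1]$ and set $x_{t+1,i}=x_{t,i}+\gamma\psi_i(v_i-x_{t,i})$
\ENDFOR
\ENDFOR
\STATE \textbf{output:} $\hat\xb$ chosen uniformly from $\xb_0,\dots,\xb_{T-1}$
\end{algorithmic}
\end{algorithm}

For $L_2$ attacks, translate so that $\xb_\ori=\zero$ and $\cX=\{\xb:\|\xb\|\le R\}$. Algorithm \ref{alg:ball} compares two radial Frank-Wolfe steps with two random tangential steps.

\begin{algorithm}[ht]
\caption{Black-box Attack on the $L_2$ Ball}\label{alg:ball}
\begin{algorithmic}[1]
\STATE \textbf{input:} iterations $T$, accuracy $\eps$, step size $\gamma\le1/d$, probe length $\delta$
\STATE $\xb_0=\zero$
\FOR{$t=0,\dots,T-1$}
\STATE $\ub=\xb_t/\|\xb_t\|$, or $\ub=\eb_1$ if $\xb_t=\zero$
\STATE $\hat A=R\,|f(\xb_t+\delta\ub)-f(\xb_t)|/\delta$, \ $s=\gamma\sqrt{d\eps/(\eps+\hat A)}$
\STATE draw $\bxi_\perp\sim N(\zero,\Ib-\ub\ub^\top)$ and set $\wb=\bxi_\perp/\max\{\sqrt d,\|\bxi_\perp\|\}$
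\STATE let $\xb_{t+1}$ minimize $f$ among $\xb_t$, \ $(1-\gamma)\xb_t\pm\gamma R\ub$, \ $(1-s^2)\xb_t\pm sR\wb$
\ENDFOR
\STATE \textbf{output:} $\hat\xb$ chosen uniformly from $\xb_0,\dots,\xb_{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Main Theory}\label{sec:theory}
This section states the guarantees. Their proofs are collected in Appendix \ref{sec:proof}.

\subsection{Convergence Criterion}
We use the same measure of stationarity as \citet{chen}, the Frank-Wolfe gap
\begin{align*}
g(\xb)=\max_{\vb\in\cX}\la\nabla f(\xb),\xb-\vb\ra .
\end{align*}
It is nonnegative on $\cX$ and vanishes exactly at the stationary points of \eqref{eq:problem}.

\subsection{Convergence Guarantee on General Convex Sets}
\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}

This is the form of smoothness used in the proofs of \citet{chen}.

\begin{assumption}\label{as:bounded}
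The diameter of $\cX$ is at most $D$.
\end{assumption}

Throughout, $\Delta>0$ is an upper bound on $f(\xb_\ori)-\min_\cX f$, and $G\ge\|\nabla f(\xb_\ori)\|$. The constant $G$ appears only inside a logarithm. By Rademacher's theorem, $\nabla^2f$ exists almost everywhere. We call $k\in[1,d]$ an \emph{effective rank} of $f$ if
\begin{align}\label{eq:rank}
\|\nabla^2f(\xb)\|_*\le kL\quad\text{for almost every $\xb$ in a neighborhood of $\cX$.}
\end{align}
All results below are under Assumptions \ref{as:smooth} and \ref{as:bounded}, with $k$ any effective rank.

\begin{remark}\label{rem:rank}
Assumption \ref{as:smooth} implies \eqref{eq:rank} with $k=d$. If $f(\xb)=\phi(W\xb)$ and $\nabla\phi$ is $L_\phi$-Lipschitz, we may take $L=L_\phi\|W\|^2$ and $k=\|W\|_F^2/\|W\|^2$, the stable rank of the first layer $W$. Condition \eqref{eq:rank} is much weaker than the existence of such a factorization. For example, $f(\xb)=\log\sum_ie^{x_i}$ satisfies it with $L=1/2$ and $k=2$. Yet each diagonal entry of its Hessian equals $1/4$ at some point, so any matrix that dominates all its Hessians has trace at least $d/4$.
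\end{remark}

The effective rank enters the analysis only through the following lemma.

\begin{lemma}\label{lem:noise}
Let $\Psi:\RR^d\to\cX$ be $a$-Lipschitz, and let $\zb=\Psi(\bxi)$ with $\bxi\sim N(\zero,\Ib)$. Then
\begin{align}
\EE\|\nabla f(\zb)-\EE\nabla f(\zb)\|^2&\le a^2kL^2,\label{eq:n1}\\
\|\Cov(\nabla f(\zb),\zb)\|_*&\le a^2kL,\label{eq:n2}\\
\EE f(\zb)-f(\EE\zb)&\le a^2kL/2.\label{eq:n3}
\end{align}
\end{lemma}

The next lemma gives the accuracy and the cost of a gradient sample.

\begin{lemma}\label{lem:sample}
The output of Algorithm \ref{alg:sample} is within total variation distance $4de^{-\Lambda}$ of $N(\nabla f(\xb),\sigma^2\Ib)$. Its expected number of queries is $O\big(\Lambda(1+\|\nabla f(\xb)-\mb\|^2/\sigma^2)\big)$.
\end{lemma}

We may therefore study the \emph{ideal chain}, which is Algorithm \ref{alg:general} with $\qb_t=\nabla f(\xb_t)-\sigma\bxi_t$ for fresh standard Gaussian vectors $\bxi_t$. Its free energy is
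\begin{align*}
\cF_t=\EE f(\xb_t)-\theta\,\Ent(\xb_t).
\end{align*}
Our key lemma shows that the decrease of the free energy controls both the gap and the movement of the gradient.

\begin{lemma}\label{lem:step}
For the ideal chain there are numbers $W_t\ge0$ such that
\begin{align}
\cF_{t+1}&\le\cF_t-2LW_t^2+k\theta/8,\label{eq:s1}\\
\EE\|\nabla f(\xb_{t+1})-\nabla f(\xb_t)\|^2&\le2L^2W_t^2+3kL\theta/8,\label{eq:s2}\\
\EE g(\xb_t)&\le\EE[f(\xb_t)-f(\xb_{t+1})]+11LDW_t+d\theta+3D\sqrt{kL\theta}.\label{eq:s3}
\end{align}
\end{lemma}

The dimension occurs only in the term $d\theta$. This leads to the main theorem.

\begin{theorem}\label{thm:general}
Let $\cX$ be any convex body and $0<\eps\le\min\{\Delta,LD^2\}$. Define
\begin{align*}
\kappa=\max\Big\{k,\frac{d\eps}{LD^2}\Big\},\qquad
\alpha=\frac{\eps}{GD+LD^2},\qquad
\Delta'=\Delta+\eps\log\frac e\alpha .
\end{align*}
Run Algorithm \ref{alg:general} with $T=\lceil LD^2\Delta'/\eps^2\rceil$, $\theta=\eps^2/(\kappa LD^2)$, $\beta=1-(\kappa/d)^{1/3}$ and $\Lambda=\lceil\log(40dT)\rceil$. With probability at least $0.7$, the output satisfies $g(\hat\xb)\le140\eps$ and the number of queries is
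\begin{align*}
O\big(d+\Lambda Td^{2/3}\kappa^{1/3}\big)
=\widetilde O\bigg(\frac{d\,(LD^2)^{2/3}\Delta}{\eps^{5/3}}+\frac{d^{2/3}k^{1/3}LD^2\Delta}{\eps^2}\bigg).
\end{align*}
\end{theorem}

\begin{remark}
Up to logarithms, Theorem \ref{thm:general} keeps the $1/\sqrt T$ rate of \citet{chen} and reduces the average number of queries per iteration from $Td$ to $d^{2/3}\kappa^{1/3}\le d$. Relative to the bound $dLD^2\Delta/\eps^2$, it saves a factor $\min\{d/k,LD^2/\eps\}^{1/3}$. In particular, the dependence on the accuracy is $\eps^{-5/3}$ whenever $d\ge kLD^2/\eps$.
\end{remark}

\subsection{Convergence Guarantees on $L_\infty$ and $L_2$ Balls}
We next consider the $L_\infty$ attack, which is the main case in \citet{chen}.

\begin{theorem}\label{thm:box}
Let $\cX$ be a box with sides at most $2R$, and put $D=2R\sqrt d$. Run Algorithm \ref{alg:box} with
\begin{align*}
b=\sqrt{dk\log(ed/k)},\qquad
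\gamma=\min\bigg\{1,\frac{2d}{b}\sqrt{\frac{2\Delta}{9LD^2T}}\bigg\},\qquad
\delta=\sqrt{\frac{\Delta}{LdT}}.
\end{align*}
Each iteration uses at most $b+1\le d+1$ queries in expectation, and
\begin{align*}
\EE g(\hat\xb)\le5\sqrt{\frac{LD^2\Delta}{T}}+\frac{2d\Delta}{bT}.
\end{align*}
For $0<\eps\le\Delta$, the choice $T=\lceil LD^2\Delta/\eps^2+d\Delta/(b\eps)\rceil$ gives $\EE g(\hat\xb)\le7\eps$, with expected number of queries
\begin{align*}
O\bigg(\frac{d\Delta}{\eps}+\frac{\sqrt{dk\log(ed/k)}\;LD^2\Delta}{\eps^2}\bigg).
\end{align*}
\end{theorem}

On the $L_2$ ball, the coefficient of $\eps^{-2}$ does not depend on the dimension.

\begin{theorem}\label{thm:ball}
Let $\cX$ be the Euclidean ball of radius $R$ around $\xb_\ori$, let $D=2R$, and let $0<\eps\le\Delta$. Run Algorithm \ref{alg:ball} with $\gamma=\min\{1/d,\eps/(kLR^2)\}$, $\delta=\eps/(LR)$ and $T=\lceil3\Delta/(\gamma\eps)\rceil$. Then $g(\hat\xb)\le75\eps$ with probability at least $2/3$. The number of queries is at most
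\begin{align*}
5T+1=O\bigg(\frac{d\Delta}{\eps}+\frac{kLD^2\Delta}{\eps^2}\bigg).
\end{align*}
\end{theorem}

\begin{remark}
When the first term dominates, Theorems \ref{thm:box} and \ref{thm:ball} give a gap of order $d\Delta/N$ after $N$ queries. The corresponding rates are $(d/N)^{1/4}$ for \citet{chen} and $(d/N)^{1/2}$ for coordinate differences.
\end{remark}

Finally, the effective rank need not be supplied to the algorithms.

\begin{corollary}\label{cor:adaptive}
In the setting of Theorem \ref{thm:general}, \ref{thm:box} or \ref{thm:ball}, let $N(k)$ be the stated query bound. There is an algorithm that is not given $k$, makes $O(N(k)\log(2k))$ queries in expectation, and almost surely returns a point $\xb\in\cX$ with $g(\xb)\le142\eps$.
\end{corollary}

\section{Conclusions and Future Work}\label{sec:conclusion}
A black-box attack need not pay for a full gradient at every iteration when the Hessian of the loss has small nuclear norm. This holds on every convex body, and the savings are larger on $L_\infty$ and $L_2$ balls. The results are theoretical. They assume a smooth loss and exact function values, and we have not tested the algorithms on trained networks.

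We do not know whether the exponent $5/3$, or the coefficients $d^{2/3}k^{1/3}$ and $\sqrt{dk}$, can be improved. Some $\eps^{-2}$ term is to be expected, since unconstrained problems require that many gradients already in dimension seven \citep{zhou}. It is also open whether Theorem \ref{thm:general} can be matched by a method that makes one linear minimization per iteration.

\appendix
\section{Proof of the Main Results}\label{sec:proof}
The published facts that we use are stated in Appendix \ref{sec:aux}.

\subsection{Proof of Lemma \ref{lem:noise}}
\begin{proof}
Convolve $f$ with a smooth probability density of small support. By convexity of norms, the result satisfies $\|\nabla^2f\|\le L$ and $\|\nabla^2f\|_*\le kL$ everywhere on $\cX$. Its values and gradients converge uniformly on $\cX$ as the support shrinks. We may therefore assume that $f$ is smooth.

Let $U=\nabla f\circ\Psi$. Almost everywhere, $J_U=(\nabla^2f\circ\Psi)J_\Psi$, so
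\begin{align*}
\|J_\Psi\|\le a,\qquad\|J_U\|\le aL,\qquad\|J_U\|_*\le akL.
\end{align*}
Apply the covariance identity of Lemma \ref{lem:gauss} and the inequality $\|AB^\top\|_*\le\|A\|_*\|B\|$. The pair $(U,U)$ gives \eqref{eq:n1} after taking the trace. The pair $(U,\Psi)$ gives \eqref{eq:n2}.

For $s\in(0,1]$, let $\zb_s=\EE\zb+s(\zb-\EE\zb)$. This is an $sa$-Lipschitz function of $\bxi$ with values in $\cX$. By \eqref{eq:n2},
\begin{align*}
\frac{\mathrm d}{\mathrm ds}\EE f(\zb_s)=\frac1s\tr\Cov(\nabla f(\zb_s),\zb_s)\le sa^2kL.
\end{align*}
Integrating over $s$ gives \eqref{eq:n3}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
Put $\ab=(\nabla f(\xb)-\mb)/\sigma$ and $\nu=e^{-\Lambda}$. Smoothness and \eqref{eq:probe} give $|\ell(\ub)-\la\ab,\ub\ra|\le\nu$ for all $\ub\ne\zero$. We must compare the law of $\wb$ with $N(\ab,\Ib)$.

Since $\la\ab,\ub\ra^2\le2(1+\ell(\ub)^2)$, we have $J\ge200\sum_i\la\ab,\ub_i\ra^2$. The sum is distributed as $\|\ab\|^2\chi^2_\Lambda$. The Chernoff bound $\PP(\chi^2_\Lambda\le z\Lambda)\le(ez)^{\Lambda/2}$ with $z=e^{-3}$ shows that
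\begin{align}\label{eq:J}
J\ge8\Lambda\|\ab\|^2
\end{align}
with probability at least $1-\nu$. Condition on a value of $J$ satisfying \eqref{eq:J}.

If $J>d$, then $\wb$ is Gaussian with identity covariance and mean within $\sqrt d\,\nu$ of $\ab$. The total variation error is at most $\sqrt d\,\nu$.

If $J\le d$, let $\cb=\ab/\sqrt J$, so that $\|\cb\|^2\le1/(8\Lambda)$. The density of an accepted vector with respect to $N(\cb,\Ib)$ is proportional to
\begin{align*}
\omega(\ub)=\min\big\{e^{1-\la\cb,\ub\ra},\ e^{\ell(\ub)/\sqrt J-\la\cb,\ub\ra}\big\}.
\end{align*}
We have $\omega\le e^\nu$ everywhere, and $\omega\ge e^{-\nu}$ on $E=\{\ub:\la\cb,\ub\ra\le1\}$. Hence the normalized density is at least $e^{-2\nu}$ on $E$. Under $N(\cb,\Ib)$, the variable $\la\cb,\ub\ra$ has mean and variance $\|\cb\|^2\le1/2$. The complement of $E$ therefore has probability at most $\exp(-1/(8\|\cb\|^2))\le\nu$. So each $\wb_j$ is within $3\nu$ of $N(\cb,\Ib)$ in total variation. The $\wb_j$ are independent, and thus $\wb$ is within $3J\nu\le3d\nu$ of $N(\ab,\Ib)$. Adding the failure probability of \eqref{eq:J} gives the bound $4d\nu$.

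For any value of $J$, a proposal satisfies $\la\ab,\ub\ra\ge0$ with probability at least $1/2$. It is then accepted with probability at least $e^{-2}$. In either branch, the expected number of queries given $J$ is thus at most $1+\Lambda+2e^2J$. Finally, $\ell(\ub)^2\le2\la\ab,\ub\ra^2+2$ gives $\EE J=O(\Lambda(1+\|\ab\|^2))$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
Write $\xb=\xb_t$, $\xb'=\xb_{t+1}$, $\yb=\yb_t$, $\bxi=\bxi_t$ and $S(\ub)=\ub-\eta\nabla f(\ub)$. Since $\eta\sigma=\sqrt h$,
\begin{align}\label{eq:y}
\yb=S(\xb)+\sqrt h\,\bxi .
\end{align}
Given $\yb$, the point $\xb'$ has law $Q_\yb$ and is independent of $\xb$. We use $\eta L=1/8$ and $hL=\theta/8$ throughout.

\medskip\noindent\emph{Step 1: the randomized projection.}
Let $\bar\xb(\yb)$ and $\bar\qb(\yb)$ be the means of $\ub$ and $\nabla f(\ub)$ under $\ub\sim Q_\yb$. Differentiating under the integral gives
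\begin{align}\label{eq:jac}
hJ_{\bar\xb}(\yb)=\Cov_{Q_\yb}(\ub,\ub),\qquad
hJ_{\bar\qb}(\yb)=\Cov_{Q_\yb}(\nabla f(\ub),\ub).
\end{align}
Both maps are Lipschitz because $\cX$ is bounded. By Lemma \ref{lem:transport}(a), $Q_\yb$ is the image of $N(\zero,\Ib)$ under a $\sqrt h$-Lipschitz map $\Psi_\yb$ into $\cX$. Lemma \ref{lem:noise} then yields
\begin{align}\label{eq:var}
\EE_{Q_\yb}\|\nabla f(\ub)-\bar\qb(\yb)\|^2\le kL\theta/8,\qquad
\|J_{\bar\qb}(\yb)\|_*\le kL.
\end{align}

A probability measure $P\ll Q_\yb$ is the image under $\Psi_\yb$ of the measure with density $(\mathrm dP/\mathrm dQ_\yb)\circ\Psi_\yb$ with respect to $N(\zero,\Ib)$, and the two relative entropies agree. By Lemma \ref{lem:transport}(b), the squared quadratic Wasserstein distance from $P$ to $Q_\yb$ is at most $2h\KL(P\|Q_\yb)$. Apply this to the conditional law of $\xb$ given $\yb$, and choose the optimal couplings measurably \citep[Corollary 5.22]{villani}. We obtain a random point $\zb\in\cX$ whose conditional law given $\yb$ is $Q_\yb$, and which satisfies
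\begin{align}\label{eq:W}
W^2:=\EE\|\xb-\zb\|^2\le2hK,\qquad K:=\EE\KL\big(\mathrm{law}(\xb\mid\yb)\,\|\,Q_\yb\big).
\end{align}
We set $W_t=W$. Note that $W\le D$, and that $(\zb,\yb)$ and $(\xb',\yb)$ have the same law.

Put $\nb=\nabla f(\zb)-\bar\qb(\yb)$. Then $\EE[\nb\mid\yb]=\zero$ and $\EE\|\nb\|^2\le kL\theta/8$. By the triangle inequality,
\begin{align}\label{eq:V}
V:=\big(\EE\|\nabla f(\xb)-\bar\qb(\yb)\|^2\big)^{1/2}\le LW+\sqrt{kL\theta/8}.
\end{align}
Conditional independence of $\xb$ and $\xb'$ gives
\begin{align*}
\EE\|\nabla f(\xb')-\nabla f(\xb)\|^2=\EE\|\nb\|^2+V^2\le2L^2W^2+3kL\theta/8,
\end{align*}
which is \eqref{eq:s2}. We also record that, by \eqref{eq:y} and Lemma \ref{lem:gauss} applied conditionally on $\xb$, every Lipschitz map $U$ satisfies
\begin{align}\label{eq:stein}
\sqrt h\,\EE\la\bxi,U(\yb)\ra=h\,\EE\dv U(\yb).
\end{align}

\medskip\noindent\emph{Step 2: the change of entropy.}
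The log-density of $Q_\yb$ is bounded in absolute value on $\cX$ by $C(1+\|\yb\|)$, where $C$ depends on $\cX$ and $h$. The vector $\yb$ has a bounded density and Gaussian tails. So every iterate has a bounded density on $\cX$, and all entropies below are finite. Expanding $\Ent(\xb,\yb)$ and $\Ent(\xb',\yb)$ in both orders gives
\begin{align*}
\Ent(\xb')-\Ent(\xb)=\big[\Ent(\xb'\mid\yb)-\Ent(\xb\mid\yb)\big]+\big[\Ent(\yb\mid\xb)-\Ent(\yb\mid\xb')\big].
\end{align*}
By the definitions of $Q_\yb$ and $K$, the first bracket equals
\begin{align*}
K+\frac1{2h}\EE\big[\|\yb-\xb'\|^2-\|\yb-\xb\|^2\big].
\end{align*}
Given $\xb$, the law of $\yb$ is $N(S(\xb),h\Ib)$. Given $\xb'$, the entropy of $\yb$ is at most its cross entropy with $N(S(\xb'),h\Ib)$. So the second bracket is at least
\begin{align*}
\frac1{2h}\EE\big[\|\yb-S(\xb)\|^2-\|\yb-S(\xb')\|^2\big].
\end{align*}
Define $B_\yb(\ub)=f(\ub)+\la\nabla f(\ub),\yb-\ub\ra+\frac\eta2\|\nabla f(\ub)\|^2$. Then
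\begin{align*}
\|\yb-S(\ub)\|^2-\|\yb-\ub\|^2=2\eta\big(B_\yb(\ub)-f(\ub)\big).
\end{align*}
Combining these relations with $h=\eta\theta$, and replacing $\xb'$ by $\zb$, we obtain
\begin{align}\label{eq:free}
\cF_{t+1}-\cF_t\le-\theta K+\EE[B_\yb(\zb)-B_\yb(\xb)].
\end{align}

\medskip\noindent\emph{Step 3: the error term.}
Substituting \eqref{eq:y} gives the identity
\begin{align*}
B_\yb(\zb)-B_\yb(\xb)
&=\big[f(\zb)-f(\xb)+\la\nabla f(\zb),\xb-\zb\ra\big]+\frac\eta2\|\nabla f(\zb)-\nabla f(\xb)\|^2\\
&\qquad+\sqrt h\,\la\nabla f(\zb)-\nabla f(\xb),\bxi\ra .
\end{align*}
By smoothness, the first two terms have total expectation at most $\frac9{16}LW^2$. In the last term, $\EE\la\nabla f(\xb),\bxi\ra=0$ and $\nabla f(\zb)=\bar\qb(\yb)+\nb$. By \eqref{eq:stein} and \eqref{eq:jac},
\begin{align*}
\sqrt h\,\EE\la\bar\qb(\yb),\bxi\ra=\EE\la\nb,\zb\ra .
\end{align*}
By \eqref{eq:y} and $\EE[\nb\mid\yb]=\zero$,
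\begin{align*}
\sqrt h\,\EE\la\nb,\bxi\ra=-\EE\la\nb,S(\xb)\ra
=-\EE\la\nb,\zb\ra+\eta\EE\|\nb\|^2+\EE\la\nb,S(\zb)-S(\xb)\ra .
\end{align*}
The terms $\EE\la\nb,\zb\ra$ cancel. Since $S$ is $\frac98$-Lipschitz,
\begin{align*}
\sqrt h\,\EE\la\nabla f(\zb),\bxi\ra
\le\frac{k\theta}{64}+\frac98W\sqrt{\frac{kL\theta}8}
\le\frac{k\theta}{64}+\frac9{16}\Big(LW^2+\frac{k\theta}8\Big).
\end{align*}
Hence $\EE[B_\yb(\zb)-B_\yb(\xb)]\le2LW^2+k\theta/8$. By \eqref{eq:W}, $\theta K\ge W^2/(2\eta)=4LW^2$. Inserting both bounds into \eqref{eq:free} proves \eqref{eq:s1}.

\medskip\noindent\emph{Step 4: the Frank-Wolfe gap.}
Fix $\yb$ and $\vb\in\cX$. For $s\in[0,1)$, convexity gives $(1-s)\cX+s\vb\subseteq\cX$, so
\begin{align*}
(1-s)^d\int_\cX e^{-\|\ub+s(\vb-\ub)-\yb\|^2/(2h)}\,\mathrm d\ub\le\int_\cX e^{-\|\ub-\yb\|^2/(2h)}\,\mathrm d\ub .
\end{align*}
Equality holds at $s=0$. Differentiating there gives $\EE_{Q_\yb}\la\ub-\yb,\ub-\vb\ra\le hd$. By \eqref{eq:jac}, this reads
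\begin{align}\label{eq:homothety}
\la\bar\xb(\yb)-\yb,\bar\xb(\yb)-\vb\ra+h\dv\bar\xb(\yb)\le hd.
\end{align}

Let $\mu=\sqrt{2kL\theta}/D$ and define the regularized linear minimizer
\begin{align*}
\vb(\yb)=\argmin_{\ub\in\cX}\Big\{\la\bar\qb(\yb),\ub\ra+\frac\mu2\|\ub-\xb_\ori\|^2\Big\}.
\end{align*}
It is the projection of $\xb_\ori-\bar\qb(\yb)/\mu$ onto $\cX$. Projection is nonexpansive, so $\vb$ is Lipschitz. Wherever it is differentiable, $\|J_\vb\wb\|\le\|J_{\bar\qb}\wb\|/\mu$ for all $\wb$. Thus each singular value of $J_\vb$ is at most the corresponding singular value of $J_{\bar\qb}/\mu$. By \eqref{eq:var}, almost everywhere
\begin{align}\label{eq:divv}
|\dv\vb|\le\|J_\vb\|_*\le kL/\mu .
\end{align}

Dropping the argument $\yb$, we split the gap as
\begin{align*}
g(\xb)=\underbrace{\la\nabla f(\xb),\xb-\bar\xb\ra}_{I_1}
+\underbrace{\la\nabla f(\xb),\bar\xb-\vb\ra}_{I_2}
+\underbrace{\max_{\ub\in\cX}\la\nabla f(\xb),\vb-\ub\ra}_{I_3}.
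\end{align*}
For $I_1$, we use $\EE[\zb\mid\yb]=\bar\xb$ and smoothness:
\begin{align*}
\EE I_1=\EE\la\nabla f(\xb),\xb-\zb\ra+\EE\la\nabla f(\xb)-\bar\qb,\zb-\bar\xb\ra
\le\EE[f(\xb)-f(\xb')]+\frac L2W^2+DV.
\end{align*}
For $I_2$, we substitute $\eta\nabla f(\xb)=\xb-\yb+\sqrt h\,\bxi$ and apply \eqref{eq:stein}:
\begin{align*}
\eta\,\EE I_2&=\EE\la\xb-\zb,\bar\xb-\vb\ra+\EE\big[\la\bar\xb-\yb,\bar\xb-\vb\ra+h\dv\bar\xb\big]-h\,\EE\dv\vb\\
&\le DW+hd+hkL/\mu,
\end{align*}
where the inequality uses \eqref{eq:homothety} and \eqref{eq:divv}. For $I_3$, the definition of $\vb$ gives $\la\bar\qb,\vb-\ub\ra\le\mu D^2/2$ for all $\ub\in\cX$, so $\EE I_3\le\mu D^2/2+DV$.

Add the three bounds and use $W\le D$, \eqref{eq:V} and the value of $\mu$. The result is
\begin{align*}
\EE g(\xb)\le\EE[f(\xb)-f(\xb')]+\frac{21}2LDW+d\theta+\Big(\sqrt2+\frac1{\sqrt2}\Big)D\sqrt{kL\theta},
\end{align*}
which implies \eqref{eq:s3}.
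\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
The parameters satisfy $1\le\kappa\le d$, $d\theta\le\eps$ and $kL\theta\le\eps^2/D^2$. We first consider the ideal chain.

By smoothness and the choice of $\alpha$, $f(\xb_0)\le f(\xb_\ori)+\eps$. Also $\Ent(\xb_0)=\log\vol(\cX)+d\log\alpha$, while $\Ent(\xb_T)\le\log\vol(\cX)$. Hence
\begin{align*}
\cF_0-\cF_T\le\Delta+\eps+d\theta\log(1/\alpha)\le\Delta'.
\end{align*}
Summing \eqref{eq:s1} gives
\begin{align}\label{eq:avgW}
\frac1T\sum_{t<T}L^2W_t^2\le\frac{L\Delta'}{2T}+\frac{kL\theta}{16}\le\frac{9\eps^2}{16D^2}.
\end{align}
Now average \eqref{eq:s3} over $t$. By the Cauchy--Schwarz inequality, \eqref{eq:avgW} and $\Delta'/T\le\eps$,
\begin{align}\label{eq:avggap}
\frac1T\sum_{t<T}\EE g(\xb_t)\le\eps+\frac{33}4\eps+\eps+3\eps\le14\eps .
\end{align}

Next we bound the error of the momentum. Let $\db_t=\nabla f(\xb_{t+1})-\nabla f(\xb_t)$. Since $\sigma^2=8\eps^2/(\kappa D^2)$, inequalities \eqref{eq:s2} and \eqref{eq:avgW} give
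\begin{align*}
\frac1T\sum_{t<T}\EE\|\db_t\|^2\le\frac{3\eps^2}{2D^2}\le\kappa\sigma^2.
\end{align*}
Unrolling the momentum update yields
\begin{align*}
\nabla f(\xb_t)-\mb_t=\beta^t(\nabla f(\xb_0)-\mb_0)+\sum_{j<t}\beta^{t-1-j}\db_j+(1-\beta)\sigma\sum_{j<t}\beta^{t-1-j}\bxi_j .
\end{align*}
The first term has norm at most $\sigma$. The squared norm of the second is at most $(1-\beta)^{-1}\sum_{j<t}\beta^{t-1-j}\|\db_j\|^2$. The third has mean squared norm at most $(1-\beta)d\sigma^2$. Therefore
\begin{align}\label{eq:cost}
\frac1T\sum_{t<T}\frac{\EE\|\nabla f(\xb_t)-\mb_t\|^2}{\sigma^2}
\le3\Big(1+\frac{\kappa}{(1-\beta)^2}+(1-\beta)d\Big)\le9d^{2/3}\kappa^{1/3}.
\end{align}

It remains to pass to the actual algorithm. Start it and the ideal chain from the same state. While their states agree, couple their gradient samples maximally, and use the same draw from $Q_{\yb_t}$ if the samples coincide. By Lemma \ref{lem:sample}, the runs separate with probability at most $4dTe^{-\Lambda}\le0.1$.

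Let $N$ count the queries in those iterations that begin before the runs have separated. By Lemma \ref{lem:sample} and \eqref{eq:cost}, $\EE N=O(\Lambda Td^{2/3}\kappa^{1/3})$. By Markov's inequality, $N$ exceeds ten times this bound with probability at most $0.1$. By \eqref{eq:avggap}, the gap of the ideal output exceeds $140\eps$ with probability at most $0.1$. Outside these three events, the actual output has gap at most $140\eps$, and the total number of queries is $d+1+N$. Substituting $T$ and $\kappa$ gives the second form of the bound, whose first term is at least $d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:box}}
\begin{proof}
Put $\lambda=\log(ed/k)$ and $\rho=b/d=\sqrt{k\lambda/d}$. Since $1\le\lambda\le d/k$, we have $\sqrt{k/d}\le\rho\le1$. Condition on $\xb_t$. Define $q_i$ and $v_i$ for every coordinate, selected or not, and put $\psi_i=0$ for unselected coordinates. The vectors $\qb$ and $\vb$ are determined by $\xb_t$. Moreover $\|\qb-\nabla f(\xb_t)\|\le\sqrt dL\delta/2$, and $\vb$ minimizes $\la\qb,\cdot\ra$ over $\cX$. Hence
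\begin{align}\label{eq:lmo}
\la\nabla f(\xb_t),\xb_t-\vb\ra\ge g(\xb_t)-\sqrt dL\delta D/2.
\end{align}

Let $\varphi$ and $\bar\Phi$ be the density and upper tail function of a standard normal variable $\xi$. Since $\bar\Phi(\xi)$ is uniform on $[0,1]$, the $\psi_i$ are independent copies of
\begin{align*}
\psi(\xi)=\max\{0,1-\bar\Phi(\xi)/\rho\}.
\end{align*}
We claim that $\psi$ is $\sqrt{2\lambda}$-Lipschitz. If $\rho>1/2$, its derivative is at most $2\varphi(0)<1$. Otherwise, let $z\ge0$ satisfy $\bar\Phi(z)=\rho$. By Lemma \ref{lem:mills}, the derivative is at most $\varphi(z)/\bar\Phi(z)\le1+z$. Since $\bar\Phi(z)\le e^{-z^2/2}$, we have $z^2\le\log(d/k)$, and so $(1+z)^2\le2\lambda$. This proves the claim.

Thus $\xb_{t+1}$ is distributed as an $a$-Lipschitz image of $N(\zero,\Ib)$ in $\cX$, with $a^2=2\lambda\gamma^2D^2/d$. Its mean is $\xb_t+\bar\gamma(\vb-\xb_t)$, where $\bar\gamma=\gamma\rho/2$. Note that $a^2kL/2=4\bar\gamma^2LD^2$. By \eqref{eq:n3}, smoothness and \eqref{eq:lmo},
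\begin{align*}
\EE[f(\xb_{t+1})\mid\xb_t]\le f(\xb_t)-\bar\gamma g(\xb_t)+\frac{\bar\gamma\sqrt dL\delta D}2+\frac92\bar\gamma^2LD^2.
\end{align*}
Summing over $t$ gives
\begin{align*}
\EE g(\hat\xb)\le\frac{\Delta}{\bar\gamma T}+\frac92\bar\gamma LD^2+\frac12\sqrt{\frac{LD^2\Delta}T}.
\end{align*}
Here $\bar\gamma=\min\{\rho/2,\sqrt{2\Delta/(9LD^2T)}\}$. The right side is therefore at most $2\Delta/(\rho T)+(\sqrt{18}+\frac12)\sqrt{LD^2\Delta/T}$, which proves the gap bound. The expected number of queries is at most $(b+1)T$, and the last claim follows by substituting $T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ball}}
\begin{proof}
We have $s^2\le\gamma^2d\le\gamma\le1$. Since $\wb\perp\xb_t$, $\|\wb\|\le1$ and $(1-s^2)^2+s^2\le1$, all candidates are feasible. The loss never increases. We show that
\begin{align}\label{eq:balldec}
g(\xb_t)>75\eps\quad\Longrightarrow\quad\EE[f(\xb_{t+1})\mid\xb_t]\le f(\xb_t)-\gamma\eps .
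\end{align}
Summing then gives $\gamma\eps\sum_{t<T}\PP(g(\xb_t)>75\eps)\le\Delta$, which proves the theorem.

Write $\xb=\xb_t$ and $A=R|\la\nabla f(\xb),\ub\ra|$, and let $\pb$ be the component of $\nabla f(\xb)$ orthogonal to $\ub$. Then $|\hat A-A|\le\eps/2$. The gap is $g(\xb)=\Gamma_1+\Gam_2$, where\footnote{The two summands are the radial and the tangential parts of the gap.}
\begin{align*}
\Gamma_1=\la\nabla f(\xb),\xb\ra+A,\qquad\Gamma_2=R\|\nabla f(\xb)\|-A.
\end{align*}
If $\Gamma_1\ge3\eps$, one of the radial candidates decreases $f$ by at least $\gamma\Gamma_1-2L\gamma^2R^2\ge\gamma\eps$.

Otherwise $\Gamma_2\ge72\eps$, and $R^2\|\pb\|^2=\Gamma_2(\Gamma_2+2A)\ge144\eps(\eps+\hat A)$. By the definition of $s$,
\begin{align}\label{eq:tangent}
sR\|\pb\|/\sqrt d\ge12\gamma\eps .
\end{align}
Let $\nb=\pb/\|\pb\|$ and $\zeta=\la\nb,\bxi_\perp\ra\sim N(0,1)$. Let $\zb$ be the tangential candidate with $\la\nb,\zb\ra\le0$. By symmetry, $\zb$ has the law of
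\begin{align*}
(1-s^2)\xb+sR\,\Pi\Big(\big(\bxi_\perp-(\zeta+|\zeta|)\nb\big)/\sqrt d\Big),
\end{align*}
where $\Pi$ is the projection onto the unit ball. Replacing the coordinate $\zeta$ by $-|\zeta|$ is a $1$-Lipschitz operation. So this is a Lipschitz image of a standard Gaussian vector, with constant $sR/\sqrt d\le\gamma R$. Its mean is
\begin{align*}
\EE\zb=(1-s^2)\xb-csR\,\nb,\qquad c=\EE\frac{|\zeta|}{\max\{\sqrt d,\|\bxi_\perp\|\}}\le\frac1{\sqrt d}.
\end{align*}
The denominator has expectation at most $\sqrt{2d}$, and $\EE|\zeta|^{1/2}>0.8$. The Cauchy--Schwarz inequality thus gives $c\ge0.64/\sqrt{2d}\ge1/(3\sqrt d)$. By \eqref{eq:n3}, smoothness and $|\la\nabla f(\xb),\xb\ra|\le A$,
\begin{align*}
\EE f(\zb)-f(\xb)\le s^2A-csR\|\pb\|+\frac{LR^2}2(s^4+c^2s^2)+\frac{kL\gamma^2R^2}2 .
\end{align*}
The first term is at most $\gamma^2d\eps\le\gamma\eps$. The second is at most $-4\gamma\eps$ by \eqref{eq:tangent}. The last two sum to at most $\frac32kL\gamma^2R^2\le\frac32\gamma\eps$. Since $f(\xb_{t+1})\le f(\zb)$, this proves \eqref{eq:balldec}.
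\end{proof}

\subsection{Proof of Corollary \ref{cor:adaptive}}
\begin{proof}
Choose the constant in $N(k)$ large enough. In each setting, a run with a valid effective rank $k$ then returns a point of gap at most $140\eps$ within $N(k)$ queries, with probability at least $2/3$. For Theorem \ref{thm:box}, this follows from Markov's inequality applied to the gap and to the query count. Each bound is nondecreasing on $[1,d]$, is at least $d+1$, and grows by a factor of at most two when $k$ doubles.

For $j=0,1,2,\dots$, run the algorithm afresh with the guess $k_j=\min\{2^j,d\}$, and abandon the run if it needs more than $N(k_j)$ queries. If it returns a point, estimate the gradient there to accuracy $\eps/D$ with $d+1$ queries. One linear minimization then gives the gap to accuracy $\eps$. Stop if the estimate is at most $141\eps$.

An accepted point has gap at most $142\eps$. Let $j_0=\lceil\log_2k\rceil$. The rounds before $j_0$ cost at most $2j_0N(k)$ queries in total. Round $j_0+i$ is reached with probability at most $3^{-i}$ and costs $O(2^iN(k))$. Summing over $i$ completes the proof.
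\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}
\begin{lemma}[Gaussian integration by parts and covariance identity; see \citealp{houdre}]\label{lem:gauss}
Let $U,V:\RR^d\to\RR^d$ be Lipschitz, and let $\bxi,\bxi'$ be independent standard Gaussian vectors. Then $\EE\la\bxi,U(\bxi)\ra=\EE\dv U(\bxi)$, and
\begin{align*}
\Cov(U(\bxi),V(\bxi))=\int_0^1\EE\Big[J_U(\bxi)\,J_V\big(s\bxi+\sqrt{1-s^2}\,\bxi'\big)^\top\Big]\,\mathrm ds .
\end{align*}
\end{lemma}

\begin{lemma}[\citealp{caffarelli}; \citealp{talagrand}]\label{lem:transport}
{\rm(a)} The distribution $N(\zero,\Ib)$ conditioned on a convex body is the image of $N(\zero,\Ib)$ under a $1$-Lipschitz map into that body.
{\rm(b)} For every probability measure $P$ on $\RR^d$, there is a coupling of $\ub\sim P$ and $\bxi\sim N(\zero,\Ib)$ with $\EE\|\ub-\bxi\|^2\le2\KL(P\|N(\zero,\Ib))$.
\end{lemma}

\begin{lemma}[\citealp{birnbaum}]\label{lem:mills}
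For $z\ge0$, the standard normal density and upper tail function satisfy $\varphi(z)/\bar\Phi(z)\le(z+\sqrt{z^2+4})/2\le z+1$.
\end{lemma}

\end{document}
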